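# A Semicircle Law for the Recovery of Fourier Samples from Cropped, Gaussian-Blurred Images

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multivariate matrix pencil method locates point sources from Fourier samples, which in microscopy must be computed from a cropped image. We determine the optimal worst-case error of this computation for Gaussian blur, bounded noise and bounded total intensity, when the frame is wide and the pixels are fine. Up to lower-order factors, cropping raises the usual deconvolution error to a power given by the tail of the semicircle distribution. The power is $1/2$ if all sources lie in the closed frame, and it vanishes once they may lie an explicit distance outside. Regularized least squares attains this exponent and yields an error bound for the pencil method.

## 1. Introduction

Ehler, Kunis, Peter and Richter [1] locate fluorescent markers $t_1,\dots,t_M$ from an image $g=\sum_j c_j\varphi(\cdot-t_j)$, where $\varphi(x)=e^{-b\|x\|^2}$. They divide the Fourier coefficients of the periodized image by $\hat\varphi(k)$ and pass the resulting samples $f(k)=\sum_j c_je^{-2\pi i\langle t_j,k\rangle}$ to a randomized matrix pencil method. A camera, however, records only a frame, and a marker near the edge sends much of its light outside. The authors were surprised that such markers were still found. They considered the computed positions unreliable and called for an additional processing step.

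We ask what the best such step can achieve. *How accurately does a cropped, noisy image determine $f(k)$, and how far outside the frame may the markers lie?*

For noise level $\varepsilon$, the error without cropping is essentially $\delta=\varepsilon e^{\pi^2\|k\|^2/b}$. Suppose that $\delta<1$, that $\sum_j|c_j|\le1$, and that markers may exceed the frame by $m_\ell$ in the $\ell$-th coordinate. For wide frames and fine pixels, as specified in (2.1), we show that the optimal worst-case error is
$$
\delta^{h(r)},\qquad h(r)=\frac2\pi\int_{\min\{r,1\}}^1\sqrt{1-s^2}\,ds,\qquad r=\frac\pi2\|m\|\sqrt{\frac{b}{\log(1/\delta)}},
$$
up to factors polynomial in the number of pixels and subpolynomial in $1/\varepsilon$.

Treating the scene beyond the frame as unknown is established practice in deblurring [2, 3], and Fourier samples are approximated by linear combinations of pixels in [4]. Our algorithm combines these ideas. The contribution is its sharp analysis and the matching lower bound, which we have not found in the literature. The guarantees in [5, 6, 7] use finitely many pixels but concern sparse or separated sources.

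The closest estimate we know comes from the positive definiteness argument behind [8]. If all sources lie in the frame and $|g|\le\varepsilon$ there, then $\int|f|^2\hat\varphi=\sum_j\bar c_jg(t_j)\le\varepsilon$. This gives the exponent $1/2$ in an averaged sense, but it neither covers sources outside the frame nor proves optimality. Our use of harmonic measure follows work on analytic continuation [9] and on linear functionals of mixtures [10]. The passage from a stability estimate to upper and lower error bounds is classical [11, 12].

Section 2.1 states the result, Section 2.2 introduces the functions on which both bounds rest, and Sections 2.3 and 2.4 prove the bounds. Section 3 returns to the matrix pencil method.

## 2. Reconstruction of Fourier samples from cropped images

Throughout, $C,c,L_0$ denote positive constants that depend only on $d$. The values of $C$ and $c$ may change from line to line.

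### 2.1. Mathematical model

For a compactly supported complex measure $G$ with total variation $\|G\|$, put
$$
g:=G*\varphi,\qquad f(k):=\int e^{-2\pi i\langle t,k\rangle}\,dG(t),\quad k\in\mathbb R^d .
$$
The frame is $[0,1]^d$, the pixels are $X:=\{0,\frac1P,\dots,1\}^d$, and the sources lie in $Q_m:=\prod_\ell[-m_\ell,1+m_\ell]$. A *probe* is a finite sum $G=\sum_jc_j\delta_{t_j}$ with $t_j\in Q_m$ and $\|G\|\le1$. *Data* for $G$ are values $\tilde g$ on $X$ with $|\tilde g-g|\le\varepsilon$. We write $\varepsilon=e^{-L}$ and assume
$$
L\ge L_0,\qquad b\ge L^{4/3},\qquad P\ge\sqrt b\,L^{3/4}. \tag{2.1}
$$
The second condition makes the frame wide compared with $\rho:=\sqrt{L/b}$, the distance at which $\varphi$ drops to $\varepsilon$.

For frequencies with $L_k:=L-\pi^2\|k\|^2/b>0$, let $r:=\frac\pi2\|m\|\sqrt{b/L_k}$ and
$$
E(k):=L_k\,h(r)=\sup_{0<\theta<1/2}\Big(\theta L_k-\frac\pi4\,b\|m\|^2\tan\pi\theta\Big). \tag{2.2}
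$$
The two expressions agree because the bracket is concave in $\theta$, is stationary at $\cos\pi\theta=r$, and $h(\cos\pi\theta)=\theta-\frac1\pi\sin\pi\theta\cos\pi\theta$.

**Algorithm 1** (Fourier samples from a cropped image).

1. Input $\tilde g$, $\varepsilon$ and $m$.
2. Put $\beta:=\lceil L\rceil/P$ and $Y:=\frac1P\mathbb Z^d\cap(Q_m+[-\beta,\beta]^d)$.
3. With $\Phi:=(\varphi(x-\nu))_{x\in X,\nu\in Y}$, compute the minimizer $\gamma$ of $\|\Phi\gamma-\tilde g\|_2^2+\varepsilon^2\|\gamma\|_2^2$.
4. Return $\tilde f(k):=\sum_{\nu\in Y}\gamma_\nu e^{-2\pi i\langle\nu,k\rangle}$.

The matrix $\Phi$ is a Kronecker product. Once the singular value decompositions of its $d$ factors are known, step 3 costs $O(P^{d+1})$ operations per image.

**Theorem 2.1.** *Assume (2.1), $m\in[0,1]^d$ and $L_k>0$.*

*(i) For every probe and all data for it, Algorithm 1 satisfies*
$$
|\tilde f(k)-f(k)|\le P^{C}e^{-E(k)+CL^{3/4}} .
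$$

*(ii) Every rule that estimates $f(k)$ from the data has error at least $e^{-E(k)-CL^{3/4}}$ for some probe with nonnegative coefficients and some data for it. If the rule is linear, the probe can be taken to be a single source $\delta_t$.*

**Example 2.2.** From the full periodized image, division by $\hat\varphi(k)$ has error at most $(b/\pi)^{d/2}e^{-L_k}$. Applied to a cropped image of a unit source on the edge, it misses at least half of $f(0)$, even without noise.

For $m=0$, Theorem 2.1 gives $E(k)=L_k/2$. Cropping thus halves the exponent but leaves the range of usable frequencies unchanged.

For general $m$, the exponent is positive exactly when
$$
\frac{\pi^2\|k\|^2}{b}+\frac{\pi^2}{4}\,b\|m\|^2<L. \tag{2.3}
$$
Even the total intensity $f(0)$ has exponent zero at $\|m\|=\frac2\pi\rho$. A unit source at that distance from the frame is still well above the noise, with brightness $\varepsilon^{4/\pi^2}$.

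**Remark 2.3.** For nonlinear rules, the probes in (ii) may contain many close sources. A nonlinear method that exploits sparsity or separation may do better. Condition (2.1) also excludes the limit $\varepsilon\to0$ at fixed $b$.

### 2.2. Joining sources and image through a strip

For $R>0$ and $0\le a\le R$, define
$$
w(v):=\frac{a-R\cos\pi v}{\sin\pi v},\qquad p(v):=\frac{2aR-(R^2+a^2)\cos\pi v}{\pi\sin\pi v},
$$
$$
t:=-vw-\frac{R+a}{\pi},\qquad x:=t+w,\qquad \Psi_0:=vw^2+p,\qquad \Psi_1:=\Psi_0-w^2 .
$$
The function $t$ maps the line $\operatorname{Re}v=0$ to source positions, and $x$ maps the line $\operatorname{Re}v=1$ to image positions. Differentiation gives $p'=w^2+R^2$, hence
$$
\Psi_0'=R^2-2wt'. \tag{2.4}
$$
With $\chi_j(u):=u\cot(\pi u/j)-j/\pi$, we also have
$$
x(v)=(R-a)\chi_1(1-v)+a\chi_2(1-v). \tag{2.5}
$$

**Lemma 2.4.**

*(a) The functions $t,\Psi_0$ are holomorphic for $|\operatorname{Re}v|<1$, and $x,\Psi_1$ are holomorphic for $|\operatorname{Re}v-1|<1$. For real $s$, the values $\Psi_0(is)$ and $\Psi_1(1+is)$ are purely imaginary, and*
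$$
0\le t(is)+\tfrac{2a}\pi\le R|s|,\qquad 0\le x(1+is)\le R|s| .
$$

*(b) Let $x_0\ge0$, and let $t_0$ be real, with $t_0\ge-2a/\pi$ if $a<R$. For $0<\operatorname{Re}v<1$,*
$$
\operatorname{Re}\big[(x-t_0)^2+\Psi_1\big]\ge0,\qquad \operatorname{Re}\big[(x_0-t)^2-\Psi_0\big]\ge0 .
$$

*(c) If $\operatorname{Re}v=\theta\in(0,\frac12)$, then*
$$
\operatorname{Re}\Psi_0\le\frac{a^2}\pi\tan\pi\theta-\frac{(\operatorname{Im}t)^2}{\theta},\qquad
\operatorname{Re}\Psi_1\le\frac{a^2}\pi\tan\pi\theta+\frac{(\operatorname{Im}x)^2}{1-\theta},
$$
*with equality where $\operatorname{Re}w=0$. This remains true for $\theta=\frac12$ and $a=0$ if $a^2\tan\pi\theta$ is read as $0$.*

*Proof.* (a) The functions $w$ and $p$ are odd about both $0$ and $1$, and purely imaginary on both boundary lines. Their principal parts are $\frac{a-R}{\pi v}$ and $-\frac{(R-a)^2}{\pi^2v}$ at $0$, and $\frac{R+a}{\pi(1-v)}$ and $\frac{(R+a)^2}{\pi^2(1-v)}$ at $1$. So the poles cancel as claimed, $t(0)=-2a/\pi$, and $x(1)=0$. Moreover,
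$$
t(is)+\tfrac{2a}\pi=(R-a)\big(s\coth\pi s-\tfrac1\pi\big)+as\tanh\tfrac{\pi s}2,
$$
$$
x(1+is)=(R-a)\big(s\coth\pi s-\tfrac1\pi\big)+a\big(s\coth\tfrac{\pi s}2-\tfrac2\pi\big).
$$
The bounds follow from $1\le s\coth s\le1+|s|$.

(b) We have
$$
(x-t_0)^2+\Psi_1=(t-t_0)^2+2(t-t_0)w+\Psi_0,
$$
$$
(x_0-t)^2-\Psi_0=(x_0-x)^2+2(x_0-x)w-\Psi_1 .
$$
By (a), both real parts are nonnegative on both boundary lines, away from the poles. The only possible singular terms are
$$
2\Big(t_0+\frac{2a}\pi\Big)\frac{R-a}{\pi v}\qquad\text{and}\qquad 2x_0\frac{R+a}{\pi(1-v)},
$$
and these have nonnegative real part in the strip. As $\operatorname{Im}v\to\pm\infty$, $p$ stays bounded and $w\to\pm iR$ exponentially fast. Hence $\operatorname{Im}t$, $\operatorname{Im}x$ and $\operatorname{Re}\Psi_j$ stay bounded. Both harmonic functions are therefore bounded below, and the extended minimum principle applies.

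(c) Let $v=\theta+i\tau$. Then
$$
\operatorname{Re}\frac1{\sin\pi v}=\frac{\sin\pi\theta\cosh\pi\tau}{\sin^2\pi\theta+\sinh^2\pi\tau},\qquad
\operatorname{Re}\cot\pi v=\frac{\sin\pi\theta\cos\pi\theta}{\sin^2\pi\theta+\sinh^2\pi\tau}.
$$
Completing the square in $R$ gives $\operatorname{Re}p=\frac{a^2}\pi\tan\pi\theta-\kappa(\operatorname{Re}w)^2$, where
$$
\kappa=\frac1{\pi\operatorname{Re}\cot\pi v}=\frac{\tan\pi\theta}\pi+\frac{\sinh^2\pi\tau}{\pi\sin\pi\theta\cos\pi\theta}\ge\theta+\frac{\tau^2}\theta=\frac{|v|^2}\theta .
$$
Now apply the identity
$$
\operatorname{Re}(uw^2)=\frac{|u|^2(\operatorname{Re}w)^2-(\operatorname{Im}(uw))^2}{\operatorname{Re}u}
$$
with $u=v$ and with $u=1-v$. If $\theta=\frac12$ and $a=0$, then $\operatorname{Re}w=\operatorname{Re}p=0$, and the identity alone suffices. ∎

The next lemma places any nonreal point on the image of a prescribed vertical line.

**Lemma 2.5.** *Let $0<\theta<\frac12$, $m_0\ge0$ and $\zeta\in\mathbb C\setminus\mathbb R$, with $\operatorname{Re}\zeta\ge-3\rho$ and $|\operatorname{Im}\zeta|\le\rho$. There are $R>0$ and $\tau\in\mathbb R$ such that, for $a=\min\{R,\pi m_0/2\}$,*
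$$
x(\theta+i\tau)=\zeta,\qquad R\le C\rho,\qquad R|\tau|\le\operatorname{Re}\zeta+C\rho .
$$

*Proof.* By conjugation we may assume $\operatorname{Im}\zeta>0$. Put $\alpha=1-\theta$ and $\nu=2\pi/j$, and evaluate $\chi_j$ at $\alpha-i\tau$. For $\tau>0$,
$$
\operatorname{Im}\chi_j=\frac{\alpha\sinh\nu\tau-\tau\sin\nu\alpha}{\cosh\nu\tau-\cos\nu\alpha}>0 .
$$
At $\tau=0$ we have $\chi_j<0$. As $\tau\to\infty$ we have $\chi_j=\tau-j/\pi+i\alpha+o(1)$, uniformly in $\alpha\in[\frac12,1]$.

By (2.5), for each $\tau>0$ the number $\operatorname{Im}x$ increases strictly from $0$ to $\infty$ with $R$. So $\operatorname{Im}x=\operatorname{Im}\zeta$ defines a continuous function $R(\tau)$. The ratio $\operatorname{Re}x/\operatorname{Im}x$ lies between the corresponding ratios for $\chi_1$ and $\chi_2$. It therefore tends to $-\infty$ as $\tau\to0$ and to $+\infty$ as $\tau\to\infty$, and some $\tau$ gives $x=\zeta$.

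For $\theta\in[0,\frac12]$ and $\tau\ge0$, the function $\operatorname{Im}\chi_j-\operatorname{Re}\chi_j$ is continuous with values in $(-\infty,\infty]$. Indeed, at the only pole we have $\chi_1(1-v)=-\frac1{\pi v}+O(1)$, with $v$ in the first quadrant. The function is positive for $\tau=0$. By compactness and the expansion at infinity, there is an absolute constant $\tau_0>0$ such that
$$
\operatorname{Im}\chi_j-\operatorname{Re}\chi_j\ge c\quad(\tau\le\tau_0),\qquad
\operatorname{Im}\chi_j\ge c,\ \ \operatorname{Re}\chi_j\ge\tau-C\quad(\tau\ge\tau_0).
$$
In both cases (2.5) gives $cR\le4\rho$, and then the bound on $R\tau$. ∎

### 2.3. Reconstruction by regularized least squares

We first prove a stability estimate for an image that is known on the whole frame.

**Proposition 2.6.** *Let $L\ge L_0$, $b\ge L^{5/4}$, $m\in[0,\infty)^d$ and $L_k>0$. If $G$ is supported in $Q_m$, $\|G\|\le1$, and $|g|\le e^{-L}$ on $[0,1]^d$, then $|f(k)|\le Cb^{d/2}e^{-E(k)}$.*

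*Proof.* We may assume $E(k)>0$. With $y:=\pi k/b$, we then have $\|y\|,\|m\|\le\rho\le L^{-1/8}$. Fix $0<\theta<\frac12$ and put $\Omega:=[-3\rho,1+3\rho]^d$. We claim that the entire extension of $g$ satisfies
$$
\log|g(\zeta)|\le1-\theta L+\frac{b\|\operatorname{Im}\zeta\|^2}{1-\theta}+\frac\pi4b\|m\|^2\tan\pi\theta \tag{2.6}
$$
whenever $\operatorname{Re}\zeta\in\Omega$ and $\|\operatorname{Im}\zeta\|\le\rho$.

By continuity and the reflection symmetries of the frame, we may assume that each $\zeta_\ell$ is nonreal with $\operatorname{Re}\zeta_\ell\le\frac12$. Apply Lemma 2.5 to each pair $\zeta_\ell,m_\ell$, with the same $\theta$. Let $x_\ell$ and $\Psi_{1,\ell}$ be the resulting functions $x$ and $\Psi_1$, composed with $v\mapsto v+i\tau_\ell$. Then $x_\ell(\theta)=\zeta_\ell$. Define
$$
F(v):=g\big(x_1(v),\dots,x_d(v)\big)\exp\Big(-b\sum_\ell\Psi_{1,\ell}(v)\Big).
$$
Lemma 2.4(b), applied under the integral that defines $g$, gives $|F|\le1$ in the strip. By Lemmas 2.4(a) and 2.5,
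$$
0\le x_\ell(1+is)\le R_\ell(|\tau_\ell|+|s|)\le\tfrac12+C\rho(1+|s|).
$$
Hence $|F(1+is)|\le e^{-L}$ for $|s|\le c/\rho$.

Seen from $\theta$, harmonic measure on the line $1+i\mathbb R$ has total mass $\theta$ and density
$$
\frac{\sin\pi\theta}{2(\cosh\pi s+\cos\pi\theta)}\le e^{-\pi|s|}.
$$
The two-constants theorem yields $\log|F(\theta)|\le-L(\theta-e^{-c/\rho})\le1-\theta L$. Together with Lemma 2.4(c), this proves (2.6).

Now shift the Fourier integral of $g$ to $\mathbb R^d-i(1-\theta)y$. Since $\hat\varphi(k)=(\pi/b)^{d/2}e^{-b\|y\|^2}$, we obtain
$$
|f(k)|\le(b/\pi)^{d/2}e^{(2\theta-1)b\|y\|^2}\int_{\mathbb R^d}|g(\xi-i(1-\theta)y)|\,d\xi .
$$
On $\Omega$ we use (2.6). Points outside $\Omega$ have distance at least $2\rho$ from $Q_m$, so they contribute at most $Ce^{(1-\theta)b\|y\|^2-2L}$ to the integral. Thus
$$
|f(k)|\le Cb^{d/2}\exp\big(-\theta L_k+\tfrac\pi4b\|m\|^2\tan\pi\theta\big),
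$$
and (2.2) concludes the proof. ∎

Local interpolation connects the frame with the pixels.

**Lemma 2.7.** *Assume (2.1). For every $\xi\in\mathbb R^d$ there are weights $\omega_\nu(\xi)$, indexed by the points $\nu\in\frac1P\mathbb Z^d$ with $\|\nu-\xi\|_\infty\le\beta$, such that $\sum_\nu|\omega_\nu(\xi)|\le CL^{2d}$ and*
$$
\Big|\varphi(\xi-s)-\sum_\nu\omega_\nu(\xi)\varphi(\nu-s)\Big|\le2^d\varepsilon,\qquad s\in\mathbb R^d .
$$

*Proof.* Let $d=1$ and $J=\lceil L\rceil$, and interpolate at $J$ grid points on each side of $\xi$. In pixel units, any product of distances from $\xi$ to distinct nodes is at most $J!^2$. The denominators of the Lagrange polynomials are at least $J!(J-1)!$. So each weight has modulus at most $J$.

Since $\hat\varphi>0$, we have $\sup|\varphi^{(2J)}|=|\varphi^{(2J)}(0)|=b^J(2J)!/J!$. The interpolation error is therefore at most $J!\,(b/P^2)^J\le e^{-J}\le\varepsilon$. For general $d$, tensor products have error at most $(1+\varepsilon)^d-1$. ∎

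*Proof of Theorem 2.1(i).* The vector $\gamma^0_\nu:=\sum_jc_j\omega_\nu(t_j)$ is supported on $Y$. It satisfies $\|\gamma^0\|_1\le CL^{2d}$ and $\|\Phi\gamma^0-\tilde g\|_\infty\le C\varepsilon$. Since $L\le P$ and $\#X,\#Y\le(5P)^d$, the minimum in step 3 is at most $P^C\varepsilon^2$.

Hence $H:=\sum_\nu\gamma_\nu\delta_\nu-G$ satisfies $\|H\|\le P^C$ and $|H*\varphi|\le P^C\varepsilon$ on $X$. By Lemma 2.7, the last bound extends to $[\beta,1-\beta]^d$ after enlarging $C$. Relative to this cube, $H$ has margins $m_\ell+2\beta$.

Rescale the cube to $[0,1]^d$. This preserves $\|k\|^2/b$ and the product of $\sqrt b$ with any length, and the new value of $b$ is at least $L^{5/4}$. So Proposition 2.6 applies to $P^{-C}H$. Since $|h'|\le2/\pi$, the exponent $E(k)$ is Lipschitz in $\|m\|$ with constant $\sqrt{bL}$. The larger margins reduce it by at most $C\beta\sqrt{bL}\le CL^{3/4}$. ∎

### 2.4. Lower bounds by contour integration

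We now construct sources that are almost invisible in the frame but have a large Fourier sample.

**Lemma 2.8.** *Let $d=1$ and assume (2.1). Let $1\le\lambda\le L$, $0<\theta\le\frac12$ and $\pi^2k^2/b\le L$, and put $m_0:=\frac2\pi\sqrt{\lambda/b}\,\cos\pi\theta$. There is a complex measure $G$ on $[-m_0,1]$ with $\|G\|\le1$ such that*
$$
\sup_{[0,\infty)}|g|\le e^{-\lambda-\pi^2k^2/b},\qquad |f(k)|\ge e^{-\lambda h(\cos\pi\theta)-CL^{3/4}} .
$$

*Proof.* Put $y=\pi k/b$, $R_0=\sqrt{\lambda/b}$, $R=\sqrt{R_0^2+y^2}$ and $a=R_0\cos\pi\theta$. Then $2a/\pi=m_0$ and $bR^2=\lambda+\pi^2k^2/b\le2L$.

Define $v_0=\theta+i\tau$ by $R_0\sinh\pi\tau=-y$. Then $|\tau|\le\log L$ and $R=R_0\cosh\pi\tau$. The addition formulas give $a-R\cos\pi v_0=-iy\sin\pi v_0$, that is, $w(v_0)=-iy$.

Let $B=C_1L^{3/4}$, with a constant $C_1\ge8$ chosen below. Taking $L_0$ large ensures $B\le L$. Set
$$
\Gamma(v):=\exp\big(b\Psi_0(v)-bR^2v+B(v-v_0)^2\big),\qquad G_0:=\int_{\mathbb R}\Gamma(is)\,\delta_{t(is)}\,ds .
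$$
The integral of $|e^{B(v-v_0)^2}|$ over any vertical line in the closed strip is at most $e^B$. By Lemma 2.4(a), $G_0$ is supported in $[-m_0,\infty)$ and $\|G_0\|\le e^B$.

*The image.* For $x_0\ge0$, the value $(G_0*\varphi)(x_0)$ is the integral of $\Gamma(v)e^{-b(x_0-t(v))^2}$ over $\operatorname{Re}v=0$. By Lemma 2.4(b), this integrand has modulus at most $e^{-bR^2\operatorname{Re}v}|e^{B(v-v_0)^2}|$ in the strip. Moving the line towards $\operatorname{Re}v=1$ gives
$$
|(G_0*\varphi)(x_0)|\le e^{B-bR^2}.
$$

*The Fourier sample.* Put $\Theta:=b(\Psi_0-R^2v-2iyt)$. By (2.4),
$$
\Theta'=-2bt'(w+iy),\qquad\text{so that}\quad\Theta'(v_0)=0 .
$$
On $|\operatorname{Re}v|\le\frac34$ we have $|t'|\le CR$ and $|t'w|\le CR^2$. Indeed, $t'(0)=0$ cancels the pole of $w$, both $w$ and $vw'$ are bounded away from that pole, and $w$ is linear in $(R,a)$. Hence $|\Theta'|\le CL$ there. Cauchy's estimates give $|\Theta''|,|\Theta'''|\le CL$ on $\operatorname{Re}v=\theta$.

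Shifting the contour to that line, we get
$$
\hat G_0(k)=e^{\Theta(v_0)}\int_{\mathbb R}e^{\psi(s)-Bs^2}\,ds,\qquad\psi(s):=\Theta(v_0+is)-\Theta(v_0).
$$
On the same line, Lemma 2.4(c) yields
$$
\operatorname{Re}\Theta\le b\Big(\frac{a^2}\pi\tan\pi\theta-\theta R_0^2-\frac{(\operatorname{Im}t-\theta y)^2}{\theta}\Big)\le-\lambda h(\cos\pi\theta).
$$
Equality holds at $v_0$, where $\operatorname{Re}w=0$ and $\operatorname{Im}t=\theta y$.

Thus $\operatorname{Re}\psi\le0$, and $|\psi(s)+\alpha s^2|\le CL|s|^3$ for some $\alpha$ with $|\alpha|\le CL$ and $\operatorname{Re}\alpha\ge0$. The exponential function is $1$-Lipschitz on the left half-plane, so
$$
\Big|\int e^{\psi(s)-Bs^2}ds\Big|\ge\sqrt{\frac\pi{|B+\alpha|}}-\frac{CL}{B^2}\ge\frac c{\sqrt L}
$$
if $C_1$ is large enough. Therefore $|\hat G_0(k)|\ge cL^{-1/2}e^{-\lambda h(\cos\pi\theta)}$.

*Truncation.* The part of $G_0$ that comes from $|s-\tau|>L^{1/8}$ has total variation at most $e^{B-BL^{1/4}/2}\le e^{-3L}$. On the remaining part,
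$$
t(is)\le R|s|\le\sqrt2L^{-1/6}(L^{1/8}+\log L)\le1 .
$$
That part, divided by $2e^B$, has all the required properties. ∎

*Proof of Theorem 2.1(ii).* If $r\ge1$, shrink $m$ until $r<1$ and $E(k)\le1$. So we may assume $r=\cos\pi\theta$ with $0<\theta\le\frac12$. Put $\lambda_\ell=L_km_\ell^2/\|m\|^2$, or $\lambda_\ell=L_k/d$ if $m=0$.

If $\lambda_\ell\ge1$, apply Lemma 2.8 to $(\lambda_\ell,\theta,k_\ell)$, for which $m_0=m_\ell$. Otherwise apply it to $(1,\frac12,k_\ell)$, for which $m_0=0$. The product of these $d$ measures is supported in $Q_m$, and $\sum_\ell(\lambda_\ell+\pi^2k_\ell^2/b)=L$. Its real or its imaginary part is therefore a real measure $G$ with
$$
\|G\|\le1,\qquad|g|\le\varepsilon\ \text{ on }[0,1]^d,\qquad|f(k)|\ge e^{-E(k)-CL^{3/4}} .
$$

Let $G=G_+-G_-$ be the Jordan decomposition. By Carathéodory's theorem, each part can be replaced by a finite nonnegative sum on $Q_m$ with the same mass, pixel values and Fourier sample at $k$. The values $\frac12(G_++G_-)*\varphi$ are data for both probes. Every rule thus has error at least $|f(k)|/2$ for one of them.

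Finally, suppose that a linear rule $\mathcal A$ has error at most $\eta$ for all single sources and all their data. Integrating the noise-free errors against $G$ gives $|\mathcal Ag-f(k)|\le\eta$. Using $g$ and $-g$ as noise gives $|\mathcal Ag|\le\eta$. Hence $\eta\ge|f(k)|/2$. ∎

## 3. Application to the matrix pencil method

Let $G$ be a probe with $M\ge2$ distinct sources. Choose a period $\Lambda>1+2\max_\ell m_\ell$, so that the nodes $z_j:=e^{-2\pi it_j/\Lambda}$ determine the locations. Put $q:=\min_{i\ne j}\|z_i-z_j\|$. With $k,l\in\{0,\dots,n\}^d$ and $N=(n+1)^d$, define
$$
T:=\Big(f\big(\tfrac{k-l}\Lambda\big)\Big)_{k,l},\qquad T_\ell:=\Big(f\big(\tfrac{k-l+e_\ell}\Lambda\big)\Big)_{k,l}.
$$

We run the method of [1] on the output of Algorithm 1, with $M$ known. It forms $\tilde T$ and $\tilde T_\ell$ from $\tilde f$, computes the rank-$M$ truncated singular value decomposition $U\Sigma V^*$ of $\tilde T$, and sets $S_\ell=U^*\tilde T_\ell V\Sigma^{-1}$. It then diagonalizes $C_\mu=\sum_\ell\bar\mu_\ell S_\ell$, with $\mu$ uniform on the complex unit sphere. The computed nodes $\tilde z_j$ are the diagonal entries of $S_1,\dots,S_d$ in that eigenbasis.

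**Corollary 3.1.** *Assume (2.1) and $m\in[0,1]^d$. Suppose that $T$ has rank $M$, with smallest positive singular value $\sigma$. Let $\|k_*\|=\sqrt d\,(n+1)/\Lambda$, suppose that $L_{k_*}>0$, and let $\eta$ be the bound of Theorem 2.1(i) at $k_*$. If $0<\alpha<1$ and*
$$
\Delta:=\frac{96\,d\,MN^{5/2}}{\sqrt\alpha\,q\,\sigma^2}\,\eta\le1,
$$
*then, with probability at least $1-\alpha$, the computed nodes can be ordered so that $\max_j\|\tilde z_j-z_j\|_\infty\le\Delta$.*

*Proof.* The exponent $E$ is nonincreasing in $\|k\|$, so all samples have error at most $\eta$. Thus $\Xi:=U^*(\tilde T-T)V$ and $\Xi_\ell:=U^*(\tilde T_\ell-T_\ell)V$ have norm at most $N\eta$. Since $\sigma\le N$ and $\Delta\le1$, we have $N\eta\le\sigma/4$.

Write $T=ADA^*$ and $T_\ell=AZ_\ell DA^*$, where $A=(z_j^k)_{k,j}$, $D=\operatorname{diag}(c_j)$ and $Z_\ell=\operatorname{diag}(z_{j,\ell})$. For $W:=U^*A$ we have $WDA^*V=\Sigma-\Xi$. By Weyl's inequality, $\Sigma$ and $\Sigma-\Xi$ have smallest singular value at least $\sigma/2$. Hence $\|W\|\le N$ and $\|W^{-1}\|\le2\sqrt N/\sigma$, and
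$$
W^{-1}S_\ell W=Z_\ell+F_\ell,\qquad F_\ell=(W^{-1}\Xi_\ell-Z_\ell W^{-1}\Xi)\Sigma^{-1}W,
$$
with $\|F_\ell\|\le\eta':=8N^{5/2}\eta/\sigma^2$.

For a unit vector $u$ and $0\le s\le1$, the event $|\langle u,\mu\rangle|<s$ has probability at most $(d-1)s^2$, cf. [13, Lemma 4.3]. So with probability at least $1-\alpha$, the numbers $\langle z_j,\mu\rangle$ are separated by $\kappa:=q\sqrt{\alpha/d}/M\le2$. Note that $\Delta=12\sqrt d\,\eta'/\kappa$.

Integrate the resolvent over the circles of radius $\kappa/2$ around these numbers. This shows that $W^{-1}C_\mu W$ has rank-one spectral projections $\Pi_j$ with $\|\Pi_j-e_je_j^*\|\le4\sqrt d\,\eta'/\kappa\le1$. Since $\tilde z_{j,\ell}=\operatorname{tr}\big(\Pi_j(Z_\ell+F_\ell)\big)$, we conclude that
$$
|\tilde z_{j,\ell}-z_{j,\ell}|\le8\sqrt d\,\eta'/\kappa+2\eta'\le\Delta.\qquad∎
$$

Suppose, for instance, that $P$, $N$, $1/q$ and $1/\sigma$ are $e^{o(L)}$, and that the left side of (2.3) at $k_*$ is at most a fixed fraction of $L$. Then $E(k_*)$ is at least a fixed multiple of $L$. For fixed $\alpha$, all markers, including those outside the frame, are located with an error bounded by a positive power of $\varepsilon$. We do not claim that this power is optimal for the locations.

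## Conclusion

For Gaussian blur and under (2.1), we determined the exponent of the worst-case error with which a cropped image yields the input of the multivariate matrix pencil method. It is half of the uncropped exponent for sources in the closed frame. For sources outside, it follows a semicircle tail and reaches zero on the boundary of the ellipse (2.3). Regularized least squares attains it, and no linear preprocessing improves it even for one source. The constants were not optimized, and we have not tested the method on experimental images.
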